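# A SHORT PROOF OF THE MODIFIED COVERAGE ERROR BOUND FOR GLOBAL MULTI-OBJECTIVE SIMULATION OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the bound of Hunter and Ondes (2023) on the modified coverage error in multi-objective simulation optimization. For each point to be covered, we write down a covering point and obtain its distance from one algebraic identity. Suppose that the vector of $d$ objectives is $\ell$-Lipschitz, the visited points have dispersion $t$, and each estimated objective value is in error by less than $\delta$. Then the identity bounds the modified coverage error in the $L_p$-norm by $\ell t+2\delta d^{1/p}$, which implies the original theorem in full. An example with identical objectives shows that this bound cannot be lowered under these hypotheses.

## 1 INTRODUCTION

Consider a multi-objective simulation optimization (MOSO) problem

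$$\text{minimize}\quad f(x)=(f_1(x),\ldots,f_d(x)):=\mathrm E[F(x,\xi)]\quad\text{s.t.}\quad x\in\mathcal X,$$

where $\mathcal X\subseteq\mathcal D\subseteq\mathbb R^q$, $\xi$ is a random object, and $f\colon\mathcal D\to\mathbb R^d$ is accessible only through simulation. Its efficient set and Pareto set are

$$\mathcal E:=\{x\in\mathcal X\colon \text{no } u\in\mathcal X \text{ has } f(u)\le f(x)\},\qquad \mathcal P:=f(\mathcal E),$$

where $\le$ denotes dominance (§2.1). An algorithm visits a nonempty finite set $\mathcal X_m\subseteq\mathcal X$ and forms a sample mean $\bar F(x)$ from $n_x$ replications at each $x\in\mathcal X_m$. Having spent $N=\sum_x n_x$ replications, it returns

$$\hat{\mathcal E}=\hat{\mathcal E}_m(N):=\{x\in\mathcal X_m\colon \text{no } u\in\mathcal X_m \text{ has } \bar F(u)\le \bar F(x)\}.$$

Write $\mathcal A^+$ for the sum of a set $\mathcal A\subseteq\mathbb R^d$ and the nonnegative orthant. Hunter and Ondes (2023) assess the returned set by its *modified coverage error*,

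$$\operatorname{dist}_p(\mathcal P^+,f(\hat{\mathcal E})^+)=\sup_{y\in\mathcal P^+}\ \inf_{\hat y\in f(\hat{\mathcal E})^+}\|y-\hat y\|_p .$$

Their Theorem 1 bounds this error by $(\ell t+2c\delta)d^{1/p}$ under the three assumptions in §2.2. Here $\ell$ is a Lipschitz constant, $t$ is the dispersion of $\mathcal X_m$, $\delta$ bounds the estimation errors, and $c$ is a constant linking the objectives.

### 1.1 Earlier Proofs and Related Arguments

The original proof passes through the true Pareto set $\mathcal P_m$ of the discretized problem. A proposition on nested sets splits the error into a deterministic and a stochastic set distance. The first is bounded by considering where a supremum is located and converting to and from the $L_\infty$-norm. The second is bounded by analyzing falsely excluded points, invoking the assumption that links the objectives, and converting norms again.

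Ondes and Hunter (2025) go on to derive finite-time probabilistic bounds and convergence rates for global MOSO. The closest later work we know is the preprint on the exclusion–inclusion gap (Ondes and Hunter n.d.). Its abstract describes an approximation–estimation decomposition, componentwise control of the stochastic error, and an analysis free of positive separation assumptions. Only the abstracts of these two preprints were available to us. Our comparison with them therefore rests on the method they describe, and we claim no priority for weakening the assumptions or improving the constants.

The ingredients of our proof are known. Moving to the nearest visited point is the classical dispersion argument (Niederreiter 1992, Ch. 6), which Yakowitz et al. (2000) combine with sampling error for one objective. Moving to a point that is estimated to be better, at the cost of two estimation errors, is standard in best-arm selection (Even-Dar et al. 2006). Ararat and Tekin (2023) and Súkeník and Lampert (2024) give multi-objective results of this kind. Finally, each point of a finite set is weakly dominated by a nondominated point of that set. This fact is called external stability (Sawaragi et al. 1985), and Hunter and Ondes (2023) use it as well.

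### 1.2 Summary of Contributions

Our contribution is to combine these ingredients in one explicit covering point, given in (3). The proof then needs no discretized Pareto set, no decomposition into set distances, and no lemma transferring a bound from $\mathcal A$ to $\mathcal A^+$. It also avoids any case analysis of misclassified points, and the identity at its center involves no componentwise estimate.

After the preliminaries in §2, we give the entire proof in §3. Theorem 1 assumes only Lipschitz continuity and finite dispersion, and Corollary 1 is the theorem of Hunter and Ondes (2023). In §4, which the proof does not use, we examine the constants and the assumptions. We conclude in §5.

## 2 PRELIMINARIES

We fix notation in §2.1 and recall the hypotheses of the original theorem in §2.2.

### 2.1 Notation and Terminology

For $y,y'\in\mathbb R^d$, write $y\leqq y'$ if $y_k\le y'_k$ for every $k$. Write $y\le y'$, and say that $y$ dominates $y'$, if also $y\ne y'$. Thus $\mathcal A^+=\{y\colon a\leqq y\text{ for some }a\in\mathcal A\}$. The all-ones vector in $\mathbb R^d$ is $1_d$.

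Fix $p,r\in[1,\infty]$, with $1/\infty:=0$. The dispersion of the visited points and the estimation error at $x\in\mathcal X_m$ are

$$t:=\sup_{x\in\mathcal X}\min_{u\in\mathcal X_m}\|x-u\|_r,\qquad e(x):=\bar F(x)-f(x).$$

A supremum of distances over the empty set is zero. The sample sizes $n_x$ may be equal or unequal.

### 2.2 Assumptions

The numbering agrees with Hunter and Ondes (2023).

**Assumption 1** The set $\mathcal X\subseteq\mathbb R^q$, $q\ge2$, is compact and convex, and its interior contains $\mathcal E$.

**Assumption 2** There is a random variable $L(\xi)$ with $0<\mathrm E[L(\xi)^2]<\infty$ and $\ell:=\mathrm E[L(\xi)]>0$ such that $\|F(x_1,\xi)-F(x_2,\xi)\|_p\le L(\xi)\|x_1-x_2\|_r$ for all $x_1,x_2\in\mathcal D$ and almost every $\xi$.

**Assumption 3** There is a $c\in(0,\infty)$ such that, for all $\eta>0$, $x_1,x_2\in\mathcal X$, and $k\in\{1,\ldots,d\}$, the inequality $|f_k(x_1)-f_k(x_2)|<\eta$ implies $\|f(x_1)-f(x_2)\|_p<c\eta$.

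We use Assumption 2 only through the following consequence of Jensen's inequality:

$$\|f(x_1)-f(x_2)\|_p\le \mathrm E\|F(x_1,\xi)-F(x_2,\xi)\|_p\le\ell\|x_1-x_2\|_r. \tag{1}$$

## 3 MODIFIED COVERAGE ERROR

The arguments below hold for every realization of the estimates, and hence almost surely.

### 3.1 An Upper Bound from One Identity

**Theorem 1** Let Assumption 2 hold, and let $\mathcal X_m$ have dispersion $t<\infty$. Then

$$\operatorname{dist}_p(\mathcal P^+,f(\hat{\mathcal E})^+)\le \ell t+\max_{u,v\in\mathcal X_m}\|e(u)-e(v)\|_p. \tag{2}$$

In particular, if $|e_k(u)|<\delta$ for all $k$ and all $u\in\mathcal X_m$, the modified coverage error is at most $\ell t+2\delta d^{1/p}$.

*Proof.* Let $y\in\mathcal P^+$. Choose $x\in\mathcal X$ with $f(x)\leqq y$, and $\tilde x\in\mathcal X_m$ with $\|x-\tilde x\|_r\le t$. Among the points $u\in\mathcal X_m$ with $\bar F(u)\leqq\bar F(\tilde x)$, let $\hat x$ minimize $\sum_k\bar F_k(u)$. Then $\hat x\in\hat{\mathcal E}$, since a point whose estimate dominated $\bar F(\hat x)$ would be a candidate with a smaller sum. Set

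$$\hat y:=f(\hat x)+[\bar F(\tilde x)-\bar F(\hat x)]+[y-f(x)]. \tag{3}$$

Both brackets are nonnegative vectors, so $\hat y\in f(\hat{\mathcal E})^+$. Substituting $\bar F=f+e$ gives

$$\hat y-y=[f(\tilde x)-f(x)]+[e(\tilde x)-e(\hat x)].$$

By (1), the first bracket has norm at most $\ell t$, and (2) follows. For the last assertion, each of the $d$ coordinates of $e(u)-e(v)$ has absolute value less than $2\delta$. $\square$

### 3.2 The Upper Bound of Hunter and Ondes

It remains only to compare constants.

**Corollary 1** (Hunter and Ondes 2023, Theorem 1) Let Assumptions 1, 2, and 3 hold, and let $\delta>0$. If $\mathcal X_m$ has dispersion $t>0$ and $|\bar F_k(u)-f_k(u)|<\delta$ for all $k$ and all $u\in\mathcal X_m$, then

$$\operatorname{dist}_p(\mathcal P^+,f(\hat{\mathcal E}_m(N))^+)\le(\ell t+2c\delta)d^{1/p}\quad\text{a.s.}$$

*Proof.* If $f$ is constant on $\mathcal X$, the left side is zero. Otherwise, choose $x_1,x_2\in\mathcal X$ with $a:=\|f(x_1)-f(x_2)\|_p>0$. Since $|f_1(x_1)-f_1(x_2)|\le a$, Assumption 3 gives $a<c\eta$ for every $\eta>a$. Hence $c\ge1$, and the bound $\ell t+2\delta d^{1/p}$ of Theorem 1 is at most $(\ell t+2c\delta)d^{1/p}$. $\square$

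## 4 THE CONSTANTS AND THE ASSUMPTIONS

We now show that the short argument loses nothing in the worst case, and we explain why its independence from Assumption 3 matters.

### 4.1 A Matching Lower Bound

**Proposition 1** Fix $d,q\ge2$, $p,r\in[1,\infty]$, $\ell,t>0$, and $0<\eta<\delta$. There are a problem with identical objectives satisfying Assumptions 1–3, with this $\ell$, and a set $\mathcal X_m$ of dispersion $t$ such that:

1. $|e_k(u)|<\delta$ always holds, for all $k$ and all $u\in\mathcal X_m$; and
2. with positive probability, the modified coverage error is at least $\ell t+2\eta d^{1/p}$.

*Proof.* Put $\lambda:=\ell d^{-1/p}$ and $s:=tq^{-1/r}$. Choose $\gamma\in(\eta,\delta)$ and a positive integer $K$ such that $M:=(2K-1)t\ge4\delta/\lambda$. Let $\mathcal D=\mathcal X=[-2Ks,2Ks]^q$. Let $\mathcal X_m$ consist of the corner $z:=2Ks1_q$ and all points of $\mathcal X$ whose coordinates are odd multiples of $s$. Every feasible point is within $t$ of $\mathcal X_m$, with equality at the origin, so the dispersion is $t$.

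Define $h(x):=\max\{\|x\|_r-t,0\}/M$. Then $0\le h\le1$ on $\mathcal X$, and $z$ is the only visited point with $h=1$. With $\xi$ uniform on $\{-1,1\}$, set

$$F(x,\xi):=\big[\lambda\min\{\|x\|_r,t\}+2\eta h(x)+\xi\gamma(1-2h(x))\big]1_d .$$

The bracket is a continuous piecewise linear function of $\|x\|_r$. Its slopes are $\lambda$ and $2(\eta-\xi\gamma)/M$, both at most $\lambda$ in absolute value. Thus Assumption 2 holds with $L\equiv\ell$. We have $\mathcal E=\{0\}$ and $\mathcal P=\{0\}$, so Assumption 1 holds. Assumption 3 holds with $c=d^{1/p}$. Also $|e_k(u)|\le\gamma<\delta$, which proves Part 1.

With positive probability, all of the finitely many independent draws of $\xi$ equal $1$. On this event, $\bar F(u)=[\lambda t+\gamma-2(\gamma-\eta)h(u)]1_d$ for $u\in\mathcal X_m$, so $\hat{\mathcal E}=\{z\}$. Since $f(z)=(\lambda t+2\eta)1_d$, the distance from $0\in\mathcal P$ to $f(\hat{\mathcal E})^+$ is $\ell t+2\eta d^{1/p}$. $\square$

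Letting $\eta\uparrow\delta$ shows that the bound $\ell t+2\delta d^{1/p}$ in Theorem 1 is best possible.

### 4.2 A Consequence of the Original Assumptions

**Proposition 2** Under Assumptions 1–3, the Pareto set $\mathcal P$ is a single point.

*Proof.* By Assumption 3, if $f_k(x_1)=f_k(x_2)$ for some $k$, then $f(x_1)=f(x_2)$. Each coordinate projection is therefore injective on the compact connected set $f(\mathcal X)$. The first projection is then a homeomorphism onto a compact interval $I$, and we are done if $I$ is a point. Otherwise, the components of its inverse $\phi\colon I\to f(\mathcal X)$ are continuous and injective, hence strictly monotone, and $\phi_1$ is increasing.

If some $\phi_k$ were decreasing, no point of $f(\mathcal X)$ would dominate another. Then $\mathcal X=\mathcal E\subseteq\operatorname{int}(\mathcal X)$, which is impossible for a nonempty compact subset of $\mathbb R^q$. Thus every $\phi_k$ is increasing, and $\mathcal P=\{\phi(\min I)\}$. $\square$

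The proof in §3 does not exploit this degeneracy. Theorem 1 applies to all problems satisfying Assumption 2, including those with conflicting objectives.

## 5 CONCLUDING REMARKS

The bound of Hunter and Ondes (2023) follows from one explicit covering point and the triangle inequality for vectors. Under Lipschitz continuity and finite dispersion alone, the same point gives (2), in which only differences of estimation errors appear. An error shared by all visited points, as may arise under common random numbers, therefore contributes nothing to that bound.

## REFERENCES

Ararat, Ç., and C. Tekin. 2023. "Vector Optimization with Stochastic Bandit Feedback". In *Proceedings of the 26th International Conference on Artificial Intelligence and Statistics*. arXiv:2110.12311.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.

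Hunter, S. R., and B. E. Ondes. 2023. "Properties of Several Performance Indicators for Global Multi-Objective Simulation Optimization". In *Proceedings of the 2023 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Niederreiter, H. 1992. *Random Number Generation and Quasi-Monte Carlo Methods*. Philadelphia: SIAM.

Ondes, B. E., and S. R. Hunter. 2025. "Global Multi-Objective Simulation Optimization: Error Bounds and Convergence Rates". Preprint. https://optimization-online.org/wp-content/uploads/2025/10/2025ondhunOO.pdf.

Ondes, B. E., and S. R. Hunter. n.d. "The Exclusion-Inclusion Gap for Evaluating Finite Pareto Approximations in Multiobjective Stochastic Optimization". Preprint, apparently a revision of the preceding item and attributed accordingly. https://optimization-online.org/?p=32137.

Sawaragi, Y., H. Nakayama, and T. Tanino. 1985. *Theory of Multiobjective Optimization*. Orlando: Academic Press.

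Súkeník, P., and C. Lampert. 2024. "Generalization in Multi-Objective Machine Learning". *Neural Computing and Applications*, published online December 14, 2024.

Yakowitz, S., P. L'Ecuyer, and F. Vázquez-Abad. 2000. "Global Stochastic Optimization with Low-Dispersion Point Sets". *Operations Research* 48(6):939–950.
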